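# The Size of Definite Finite Tell-Tales of Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A definite inference machine guesses only once, so it must wait until its data have ruled out every language but one. Mukouchi showed that pattern languages can be inferred in this way from complete data: the labeled words of length at most $n$ single out any pattern of length $n$. We ask how many examples are needed when they may be chosen freely and may have any length. We show that the worst-case number is $\Theta(2^n/n^{1/4})$ over every finite alphabet with at least two letters, with constants independent of the alphabet. Patterns with three variables attain this order. For patterns with at most one variable, or at most two, the number is $\Theta(2^n/n^{1/2})$.

## 1. Introduction

In definite inductive inference, also called finite identification, a machine reads examples of an unknown language and halts with one guess, which must be correct. Mukouchi[16] characterized this criterion for complete data by *pairs of definite finite tell-tales*: finite sets of positive and negative examples that fit only one language of the class (see also Lange&Zeugmann[13]). His main example is the class of pattern languages of Angluin[1]. For a pattern of length $n$ over an alphabet $\Sigma$, his pair consists of all words of length at most $n$, so it has at least $|\Sigma|^n$ elements.

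How small can such a pair be? Its least size is the number of data that every definite inference machine must read, even on the most favorable presentation. It is also the teaching dimension of the language in the sense of Goldman&Kearns[9] and Shinohara&Miyano[17].

Gierasimczuk&de Jongh[8] studied the complexity of finding smallest definite finite tell-tales in finite classes. Gao et al.[7] determined teaching parameters of various families of pattern languages, and Holte et al.[11] considered relational patterns. For *erasing* patterns a finite pair need not exist. Where it does, bounds were given by Bayeh et al.[3] and Gao[6], for instance $\Omega(n)$ and $O(2^n)$ for simple block-regular patterns. Marron&Ko[14] and Matsumoto&Shinohara[15] studied learning from initial examples and membership queries. The exponential query bound of Angluin[2] comes from the difficulty of finding a positive example, so it does not apply to examples chosen with knowledge of the target. We know of no earlier determination of the worst-case size for Angluin's patterns of length $n$.

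In this paper we show that this size is $\Theta(2^n/n^{1/4})$. The main difficulty is that examples may be arbitrarily long, and one long word can rule out exponentially many patterns. The upper bound uses such words, and the lower bound has to show that for a suitable pattern they do not help.

Section 2 states the result and reduces it to a question about negative examples. Sections 3 and 4 prove the upper and the lower bounds. Section 5 draws the consequence for inference machines.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet containing $0$ and $1$. A *word* is a finite string over $\Sigma$, and a *pattern* is a nonempty string of letters and variables. A *substitution* replaces each variable by a nonempty word. The set of words obtained from $\pi$ by substitutions is denoted by $L(\pi)$. Two patterns generate the same language iff they differ by a renaming of variables (Angluin[1]), and we identify such patterns.

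We write $|\alpha|$ for the length of a string $\alpha$, $\alpha[i]$ for its $i$-th symbol, and $|\alpha|_y$ for the number of occurrences of $y$ in it. A *factor* is a contiguous substring. If $y$ is the only variable in $E$, then $E(w)$ is the result of substituting $w$ for $y$.

**Definition 2.1.** (Mukouchi[16]) *A pair $\langle T,F\rangle$ of finite sets of words is a pair of definite finite tell-tales of $L(\pi)$ iff $\pi$ is the unique pattern $\tau$ with $T\subseteq L(\tau)$ and $F\cap L(\tau)=\emptyset$.*

**Definition 2.2.** *Let $d(\pi)$ be the least value of $|T|+|F|$ over such pairs. Let $d(n)$ be the maximum of $d(\pi)$ over patterns of length $n$, and $d_k(n)$ the maximum over those with at most $k$ variables.*

The competing patterns $\tau$ are unrestricted in both cases. Our result is the following.

**Theorem 2.1.** *We have $d(n)=\Theta(2^n/n^{1/4})$, and*
$$
d_k(n)=\begin{cases}\Theta(2^n/n^{1/2}), & \text{if } k=1,2,\\ \Theta(2^n/n^{1/4}), & \text{if } k\ge 3.\end{cases}
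$$

It follows from Theorems 3.1, 4.6 and 4.7. Throughout, $n$ is sufficiently large and all implied constants are absolute.

We use two standard facts.

- A word with periods $p,q$ and length at least $p+q$ has period $\gcd(p,q)$ (Fine&Wilf[5]).
- Let $s$ be the number of heads in $\ell$ fair coin tosses. Each value of $s$ has probability at most $(\ell+1)^{-1/2}$. Each of the events $s\le\ell/4$ and $s\ge3\ell/4$ has probability at most $\exp(-\ell/8)$. The event $|s-\ell/2|>\sqrt\ell$ has probability at most $1/4$.

**Definition 2.3.** *Let $S$ be a set of positions of one symbol $a$ in $\pi$, and let $\pi_S$ be obtained by writing a new variable $y$ at these positions. We call $\pi_S$ a splitting of $a$ iff $S$ is nonempty and, when $a$ is a variable, omits some position of $a$. A word excludes $\pi_S$ iff it belongs to $L(\pi_S)-L(\pi)$.*

Every splitting is excluded by a word of length $|\pi|$: substitute single letters so that $y$ and $a$ get different values. Let $\mathrm{ex}(\pi)$ be the least number of words that together exclude all splittings.

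**Lemma 2.2.** *If $|\pi|=n$, then $\mathrm{ex}(\pi)\le d(\pi)\le \mathrm{ex}(\pi)+O(1.7^n)$.*

Proof: Every splitting satisfies $L(\pi)\subsetneq L(\pi_S)$, so it must be excluded by a negative example. This gives the first inequality.

For the second, we use positive examples as in Angluin[1]. Let $w_0$ be obtained from $\pi$ by substituting $0$ for all variables. Let $T$ consist of $w_0$ and the words obtained by substituting $1$ for one variable and $0$ for the others. Let $F$ consist of $\mathrm{ex}(\pi)$ words excluding all splittings, together with all words obtained from $w_0$ by deleting a nonempty set of pairwise nonadjacent positions. The latter words are too short to be in $L(\pi)$. Their number is bounded by a Fibonacci number of size $O(1.7^n)$.

Suppose $T\subseteq L(\tau)$ and $\tau\ne\pi$. Then $|\tau|\le n$.

(i) Let $|\tau|<n$. A substitution producing $w_0$ from $\tau$ gives some variable a value of length at least two. Deleting the first letter of that value yields a word of $F\cap L(\tau)$.

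(ii) Let $|\tau|=n$. The words of $T$ arise from $\tau$ by substituting single letters. Hence $\pi$ has every constant of $\tau$ at the same position, and $\tau[i]=\tau[j]$ implies $\pi[i]=\pi[j]$. So $\pi$ arises from $\tau$ by replacing each variable with a single symbol. This is not a renaming, so some variable becomes a constant or is merged with another. If $S$ is its set of positions, then $\pi_S$ is a splitting and $L(\pi_S)\subseteq L(\tau)$. Again $F$ meets $L(\tau)$. ∎

Both bounds need the following synchronization property.

**Lemma 2.3.** *Let $w\notin0^*$ be a word and let $E,E'\in\{0,y\}^*$. Suppose that $E'$ begins and ends with $y$ and contains $yy0y$. Then every occurrence of $E'(w)$ in $E(w)$ is the image of an occurrence of $E'$ in $E$.*

Proof: Write $w=0^iz0^j$, where $z$ begins and ends with nonzero letters. Each $y$ of $E$ gives a copy of $z$ in $E(w)$, which we call *proper*. All other letters of $E(w)$ are zeros.

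Consider the copies of $z$ given by the $y$'s of $E'$. If one is proper, then all are, since neighboring copies are located by the nearest nonzero letters. Comparing the numbers of zeros between the copies then proves the claim.

Suppose that none is proper, and take the three copies given by $yy0y$. The first begins with a nonempty suffix $\beta$ of one proper copy and ends with a nonempty prefix $\alpha$ of the next. Thus $z=\beta0^h\alpha$ for some $h\ge0$. Also $z=\alpha\gamma\beta$ with $|\gamma|=h$, and counting nonzero letters gives $\gamma=0^h$. Both $\alpha$ and $\beta$ are prefixes of $z$, so they begin with a nonzero letter.

It follows that the first copy is followed by exactly $h$ zeros, and that the second copy again begins with the suffix $\beta$ of a proper copy. Since $h$ is the number of zeros following the prefix $\beta$ in $z$, the second copy is also followed by exactly $h$ zeros. But these two numbers are $i+j$ and $i+j+1$, a contradiction. ∎

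## 3. Upper bounds on the size of tell-tales

In this section we prove the following half of Theorem 2.1.

**Theorem 3.1.** *$d(n)=O(2^n/n^{1/4})$ and $d_2(n)=O(2^n/n^{1/2})$.*

Fix $\pi$ of length $n$. Let $a$ be a most frequent symbol of $\pi$, with $m=n-c$ occurrences. The other symbols have at most $n2^{n/2}$ splittings in all. If $c>\log_2n$, then $a$ has at most $2^n/n$ splittings. We can afford one word for each of these. So we assume $c\le\log_2n$ and consider only splittings of $a$.

If $a$ is a letter, we rename the letters so that $a=0$. The variables of $\pi$ other than $a$ are called *rare*. Probabilities refer to a uniformly random set $S$ of positions of $a$.

**Lemma 3.2.** *If a rare variable $x$ occurs exactly once, then $O(\sqrt n)$ words exclude all but $2^{n-\Omega(n^{1/4})}$ splittings of $a$.*

Proof: Put $b=\lceil n^{1/4}\rceil$. Let $\bar\pi_S$ be obtained from $\pi_S$ by replacing $x$ with $y$, and the other variables of $\pi$ with $0$. At each position of $a$, it has $0$ or $y$ independently with probability $1/2$. Call $S$ *typical* iff every factor of $\bar\pi_S$ of length $b$ contains $yy0y$ and occurs only once in $\bar\pi_S$.

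An interval of length $b$ contains at least $\lfloor b/4\rfloor-c$ disjoint groups of four consecutive random positions. The factors in two different intervals of length $b$ agree with probability at most $2^{c-b}$, as we see by exposing the symbols from left to right. So $S$ is typical except with probability $2^{-\Omega(b)}$.

For typical $S$, write $\bar\pi_S=p\sigma q$, where $p,q$ are words and $\sigma$ begins and ends with $y$. The words $p,q$ are determined by their lengths, which are less than $b$. It therefore suffices to give one word for each pair $(p,q)$. Let $\sigma_1,\dots,\sigma_N$ be the strings that occur with this pair, and put
$$
U_0=1,\qquad U_i=\sigma_i(U_{i-1}),\qquad W=pU_Nq .
$$

(i) We show $W\in L(\pi_S)$ for the set $S$ belonging to $\sigma_i$. Each $U_j$ begins and ends with disjoint copies of $U_{j-1}$. Hence $U_N$ equals $U_i$ or has the form $U_iYU_i$. Write $U_i=\alpha U_{i-1}\beta$, where the displayed $U_{i-1}$ comes from the position of $x$. Then $U_N=\alpha Y'\beta$ for a nonempty $Y'$. We obtain $W$ by substituting $Y'$ for $x$, $U_{i-1}$ for $y$, and $0$ for the other variables.

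(ii) We show $W\notin L(\pi)$. The pattern $\pi$ has a factor $a^\ell$ with $\ell\ge m/(c+1)\ge n^{0.9}$. So it suffices to show that $W$ has no factor $f=r^\ell$ with $r$ nonempty.

Suppose it has one. Let $i$ be largest with $|U_i|\le|f|/\sqrt n$. Then $i<N$, since $|W|<|U_N|+2b$. We have $|U_{i+1}|>n^{0.4}|r|$ by the choice of $i$, and $|U_{i+1}|\ge\lfloor n/b\rfloor|U_i|$ by typicality. With $M=\max\{|U_i|,|r|\}$, both $|f|$ and $|U_{i+1}|$ are therefore at least $n^{0.4}M$.

The word $W$ consists of copies of $U_{i+1}$, with fewer than $b$ letters in each gap and at each end. So $f$ overlaps one copy in at least $n^{0.4}M/3$ letters. The string $\sigma_{i+1}$ has at most $c$ symbols other than $0$ and $y$. Hence it has a factor $E\in\{0,y\}^*$ such that $E(U_i)$ is a factor of $f$ of length at least $n^{0.3}M$. In particular $|E|\ge3b$.

The first $3b$ symbols of $E$ contain a factor $E'$ of length at least $b$ that begins and ends with $y$. Since $E(U_i)$ has period $|r|$ and length at least $3b|U_i|+|r|$, it contains $E'(U_i)$ twice. By Lemma 2.3, $E$ contains $E'$ twice. This contradicts typicality. ∎

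For the next two lemmas, we assume that every rare variable occurs at least twice. There may be no rare variable at all.

Give each rare variable $x$ its own $2c+1$ integers $j$ with $c<j\le c+c(2c+1)$. Call the words $01^j0$ the *labels* of $x$, and let $g(x)$ be their concatenation. Put $g(a)=0$ and $g(y)=00$. Let $\beta$ be the string obtained from $\pi$ by keeping only its rare variables, and put $\Lambda=|g(\beta)|=O(c^4)$.

We will see that $g(\pi_S)$ usually excludes $\pi_S$. The exceptions are described by linear equations.

**Definition 3.1.** *Let $X$ be a nonempty set of rare variables, and let $x_1\cdots x_r$ be the string obtained from $\pi$ by keeping only the variables in $X$. Their occurrences cut $\pi$ into gaps numbered $0,\dots,r$.*

*The bipartite multigraph $G_X$ has vertices $x^-,x^+$ for each $x\in X$, and two end vertices $x_0^+,x_{r+1}^-$. Its edge $i$ joins $x_i^+$ to $x_{i+1}^-$. Let $\ell_i$ be the number of positions of $a$ in gap $i$, and let $s_i$ be the number of those in $S$.*

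*A solution of $G_X$ assigns to each vertex an integer $p(\cdot)\ge-\Lambda$, which is zero at the end vertices, so that*
$$
s_i=p(x_i^+)+p(x_{i+1}^-)\qquad(0\le i\le r).
$$

The next proof uses the method of uncut labels of Jiang et al.[12] and the description of fixed points of morphisms due to Head[10].

**Lemma 3.3.** *If $0<|S|\le3m/4$ and $g(\pi_S)\in L(\pi)$, then some $G_X$ has a solution.*

Proof: Let $W=g(\pi_S)=h(\pi)$ for a substitution $h$. We have $|W|\le n+\Lambda+|S|<2m$, and $W$ has at most $c+\Lambda<m$ nonzero letters. Hence $h(a)=0$. Since $|W|>n$, the string $\beta$ is nonempty.

The pattern $\pi$ has at most $c$ constants $1$. So a label of $x$ occurs in $W$ once in each displayed copy of $g(x)$ and nowhere else, and all these occurrences are disjoint. The $h$-images of the occurrences of rare variables have at most $2c$ endpoints. For each $x$ we can therefore *select* a label none of whose occurrences is cut by an endpoint. Each occurrence of a selected label lies inside the $h$-image of a rare variable, because it contains more than $c$ ones.

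Define $\varphi(x)$ by reading the selected labels in $h(x)$ from left to right and writing down their variables. This gives a possibly erasing morphism with $\varphi(\beta)=\beta$. Let $X$ be the set of rare variables erased by no power of $\varphi$. It is nonempty.

If $x\notin X$, then $\varphi(x)$ contains no variable of $X$. If $x\in X$, it contains at least one. Since $\varphi(\beta)=\beta$, it then contains exactly one, namely $x$. Choose $N$ so that $\varphi^N$ erases all variables outside $X$, and write $\varphi^N(x)=\mu_xx\nu_x$ for $x\in X$. From $\varphi^N(\beta)=\beta$ we see that the rare variables in gap $i$ spell $\nu_{x_i}\mu_{x_{i+1}}$. Here and below, terms for $x_0$ and $x_{r+1}$ are omitted.

For $x\in X$, cut $g(x)=g^-(x)g^+(x)$ and $h(x)=h^-(x)h^+(x)$ just before the selected label of $x$. Cut $W$ just before each selected label of a variable in $X$, obtaining pieces numbered $0,\dots,r$. Let $\kappa_i$ be the number of symbols in gap $i$ that are not rare variables. Computing the length of piece $i$ through $h$ and through $g$ gives
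$$
\begin{aligned}
&|h^+(x_i)h(\nu_{x_i})|+\kappa_i+|h(\mu_{x_{i+1}})h^-(x_{i+1})|\\
&\qquad=|g^+(x_i)g(\nu_{x_i})|+\kappa_i+s_i+|g(\mu_{x_{i+1}})g^-(x_{i+1})| .
\end{aligned}
$$
So a solution is given by
$$
p(x^+)=|h^+(x)h(\nu_x)|-|g^+(x)g(\nu_x)|,\qquad p(x^-)=|h(\mu_x)h^-(x)|-|g(\mu_x)g^-(x)| .
$$
These values are at least $-\Lambda$, since $\mu_xx\nu_x$ is a factor of $\beta$. ∎

**Lemma 3.4.** *The probability that $G_X$ has a solution is $O(c^3n^{-1/4})$. If $|X|\le2$, it is $O(cn^{-1/2})$.*

Proof: The $s_i$ are independent binomial variables. Every vertex other than the end vertices has degree at least two. Call an edge *tight* iff it lies on a cycle or on a path between the end vertices; two parallel edges form a cycle. If there is a solution, then the alternating sum of the $s_i$ along such a cycle or path is zero. So a tight edge $i$ bounds the probability by $(\ell_i+1)^{-1/2}$.

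Choose an edge $f$ with $\ell=\ell_f\ge m/(c+1)$.

(i) The general case. We may assume that $f$ is on no cycle. After deleting $f$, its endpoints lie in different components $C_1,C_2$. If $C_j$ contains an end vertex, put $t_j=0$. Otherwise the degree condition forces a cycle in $C_j$, and we put $t_j=\ell_i$ for some edge $i$ of that cycle. Let $t=\max\{t_1,t_2\}$. The conditions on $C_1\cup C_2$ can be met with probability at most $(t+1)^{-1/2}$.

Fix all $s_i$ with $i\ne f$ so that they can be met. Two solutions on $C_j$ differ by adding a constant at the $+$ vertices and subtracting it at the $-$ vertices. If $C_j$ contains an end vertex, the constant is zero. Otherwise, an endpoint of the chosen cycle edge always has its value in $[-\Lambda,t_j+\Lambda]$. So the value at each endpoint of $f$ is confined to an interval of length $t+2\Lambda$, and at most $2t+4\Lambda+1$ values of $s_f$ allow a solution.

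Using $\min\{1,z\}\le\sqrt z$, we bound the probability by
$$
\frac1{\sqrt{t+1}}\,\min\Big\{1,\frac{2t+4\Lambda+1}{\sqrt\ell}\Big\}\le\frac{\sqrt{4\Lambda+2}}{\ell^{1/4}}=O(c^3n^{-1/4}).
$$

(ii) The case $|X|\le2$. We first show that every vertex other than the end vertices meets a tight edge. Merge the end vertices into one vertex $o$, so that the tight edges become the edges on cycles. By symmetry, suppose that no edge at $x^-$ is on a cycle.

After deleting $x^-$, its edges lead to distinct components, and at most one of these contains $o$. Let $C$ be one that does not. Counting edges shows that the variables $z$ with $z^+\in C$ have, in total, one more occurrence than the variables $z$ with $z^-\in C$. Now $x^-\notin C$, and each variable occurs at least twice. The only possibility is that $X=\{x,v\}$, that $C=\{x^+,v^-\}$, and that $x$ occurs once more than $v$. But then $x^-$ has degree at least three. So there is a second such component, which must also be $\{x^+,v^-\}$, a contradiction.

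If no outcome with $s_f\ge\ell/4$ allows a solution, the probability is at most $\exp(-\ell/8)$. Otherwise some solution has a value at least $\ell/8$ at an endpoint of $f$. Every edge $i$ at that vertex has $\ell_i\ge\ell/8-\Lambda\ge\ell/9$. One of these edges is tight, so the probability is at most $3\ell^{-1/2}$. ∎

Proof of Theorem 3.1: By Lemmas 2.2 and 3.2, it remains to exclude the splittings of $a$ when every rare variable occurs at least twice.

The word $g(\pi_S)$ depends only on how many elements $S$ has in each of the at most $c+1$ maximal runs of $a$. So there are at most $(n+1)^{c+1}=2^{O(\log^2n)}$ such words. We take those outside $L(\pi)$, and one further word for each splitting that they do not exclude.

There are at most $2^{c/2}$ sets $X$. By Lemmas 3.3 and 3.4, the number of further words is at most
$$
2^{n-c}\Big(\exp(-m/8)+2^{c/2}\,O(c^3n^{-1/4})\Big)=O(2^n/n^{1/4}).
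$$
If $\pi$ has at most two variables, the second bound of Lemma 3.4 gives $O(2^n/n^{1/2})$. ∎

The following example shows where the exponent $1/4$ comes from.

**Example 3.1.** *Let $\pi=v0^tu\,v0^tu\,v0^\ell x0^\ell x$ and $X=\{v,u,x\}$. Let $s_B,s_C,s_D,s_A$ be the numbers of elements of $S$ in the four runs of zeros, from left to right. Then $G_X$ has a solution iff*
$$
s_B=s_C\qquad\text{and}\qquad-\Lambda\le s_D-s_A\le s_B+\Lambda .
$$
*This has probability of order $t^{-1/2}\min\{1,t/\sqrt\ell\}$. The largest order, $\ell^{-1/4}$, is reached when $t$ is about $\sqrt\ell$.*

## 4. Lower bounds on the size of tell-tales

In this section we construct large families of splittings such that any word, however long, excludes only $O(1)$ members. Put $\Gamma=yyy0y$.

**Lemma 4.1.** *For every large $m$ there is a set $\mathcal B_m\subseteq\{0,y\}^m$ of size $\Omega(2^m)$ such that*

*(1) every member begins with $\Gamma$ and ends with $y$,*

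*(2) in every prefix and every suffix of a member, at least a quarter of the symbols are $y$, and*

*(3) the numbers $|E|_y$ for $E\in\mathcal B_m$ lie in an interval of length $2\sqrt m$.*

Proof: Take $E=\Gamma y^{32}Ry^{32}$ with $R$ uniformly random. Condition (2) fails with probability at most $2\sum_{j\ge32}\exp(-j/8)<1/3$. The number $|R|_y$ differs from $|R|/2$ by more than $\sqrt m$ with probability at most $1/4$. Keep the remaining strings. ∎

We call the members of $\mathcal B_m$ *blocks*. By (2), they satisfy $m|w|/4\le|E(w)|\le m|w|$. By (3) and the Cauchy–Schwarz inequality, there are $\Omega(4^m/\sqrt m)$ pairs $B,C\in\mathcal B_m$ with $|B|_y=|C|_y$.

For such a pair, let $w=0^iz0^j$, where $z$ begins and ends with nonzero letters. Condition (1) gives the following.

> $(*)$ The words $B(w)0$ and $0C(w)$ have equal length. They differ first at position $i+1$ and last at position $|B(w)|+1-j$. The distance between these positions is $\Theta(m|w|)$.

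**Lemma 4.2.** *Given a word $W$ and $\lambda>0$, there is at most one word $w\notin0^*$ with $\lambda\le|w|\le2\lambda$ such that $\Gamma(w)$ is a prefix of $W$.*

Proof: Suppose $w,w'$ are two such words, with $|w|<|w'|\le2|w|$. Then $w^3$ has periods $|w|$ and $|w'|$. By the theorem of Fine and Wilf, $w$ and $w'$ are powers of one word $\rho$. So $w^3\rho$ and $w^30\rho$ are both prefixes of $W$. Thus $\rho$ is a prefix of $0\rho$, which forces $\rho\in0^*$, a contradiction. ∎

**Lemma 4.3.** *Let $w\notin0^*$ and $E,E'\in\mathcal B_m$. Suppose that $E(w)$ and $E'(w)$ occupy the intervals $(s,e]$ and $(s',e']$ of a word. Then either the intervals coincide and $E=E'$, or $s'-s$ and $e'-e$ are nonzero and their ratio lies in $[1/9,9]$.*

Proof: We may assume $s\le s'$. If $e-s'<5|w|$, then $s'-s$ and $e'-e$ are both at least $m|w|/8$. They differ by at most $m|w|$, and the claim follows.

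Otherwise the prefix $\Gamma(w)$ of $E'(w)$ lies inside $E(w)$. By Lemma 2.3, $E=GH$ with $|G(w)|=s'-s$. Both $H$ and $E'$ are products of strings $0^hy$, and none of the words $0^hw$ is a prefix of another. Hence $E'=HG'$, where $|G'|=|G|$ and $|G'(w)|=e'-e$. By (2), both $|G(w)|$ and $|G'(w)|$ lie between $|G||w|/4$ and $|G||w|$. ∎

**Corollary 4.4.** *Let $w\notin0^*$ and $r\le4$, and suppose that*
$$
w_0E_1(w)w_1\cdots E_r(w)w_r=w'_0E'_1(w)w'_1\cdots E'_r(w)w'_r,
$$
*where $E_i$ and $E'_i$ are blocks of the same length. Put $L=|w_0\cdots w_r|$. Then corresponding endpoints of $E_i(w)$ and $E'_i(w)$ differ by $O(L)$. In particular, $|w'_0\cdots w'_r|=O(L)$.*

Proof: In passing from the first factorization to the second, the left end of the first block moves left by at most $|w_0|$. By Lemma 4.3, its right end moves left by at most $9|w_0|$. So the left end of the second block moves left by at most $9|w_0|+|w_1|$. Continuing in this way, no endpoint moves left by more than $9^rL$. The same argument from the other end bounds the moves to the right. ∎

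The next lemma is a periodicity argument of the kind used to count maximal gapped repeats (cf. Crochemore et al.[4]).

**Lemma 4.5.** *Let $\lambda$ be a positive integer, and let $I$ be a set of positions of a word $W$ that is covered by $K$ intervals of length $\lambda$. There is a set $Q$ of $O(K^2)$ positions with the following property. If $i,j\in I$ hold different letters and are followed by the same word of length $\lambda$, then $i\in Q$ or $j\in Q$. The same holds with "preceded" in place of "followed".*

Proof: If $\lambda<10$, take $Q=I$. Otherwise put $\kappa=\lfloor\lambda/10\rfloor$ and cover $I$ by $O(K)$ intervals of length $\kappa$. It suffices to find three positions that serve all pairs $(i,j)$ as in the statement with $i\in(i_0-\kappa,i_0]$ and $j\in(j_0-\kappa,j_0]$.

Distinct pairs have distinct differences $j-i$. Otherwise the unequal letters of the later pair would occupy corresponding places in the equal words following the earlier pair.

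We may assume that there are at least two pairs. Let two of the differences be $o$ and $o+\delta$, where $0<\delta<2\kappa$. Call a position $h$ a *defect* iff $W[h]\ne W[h+\delta]$. For $h\in(i_0,i_0+9\kappa]$ we have $W[h+o]=W[h]=W[h+o+\delta]$. Since $|i_0+o-j_0|<\kappa$, there is no defect in $(j_0+\kappa,j_0+8\kappa]$. Let $\alpha$ and $\beta$ be the last defects up to $i_0+5\kappa$ and $j_0+5\kappa$ respectively, or $0$ if there is none.

Now take any pair $(i,j)$. For $1\le h\le8\kappa$, the position $i+h$ is a defect iff $j+h$ is. For $2\kappa<h\le8\kappa$, neither is. Moreover $i$ or $j$ is a defect, because $W[i]\ne W[j]$ and $W[i+\delta]=W[j+\delta]$.

If some $i+h$ with $1\le h\le2\kappa$ is a defect, then $j-i=\beta-\alpha$, and this holds for at most one pair. Otherwise $i=\alpha$ or $j=\beta$. So three positions suffice. The last statement follows by reversing $W$. ∎

**Theorem 4.6.** *$d_1(n)=\Omega(2^n/n^{1/2})$.*

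Proof: Write $n=2m+4+\varepsilon$ with $\varepsilon\in\{0,1\}$, and let $\pi=0^{m+1}x0^{m+1}x1^\varepsilon$. Consider the $\Omega(2^n/\sqrt n)$ splittings
$$
B0\,x\,0C\,x\,1^\varepsilon\qquad(B,C\in\mathcal B_m,\ |B|_y=|C|_y).
$$
Substituting $0^{h+1}$ for $y$ gives only words of $L(\pi)$, since $x$ can absorb the $h|B|_y$ extra zeros in front of it. So a word $W$ excluding one of these splittings uses a value $w\notin0^*$ for $y$.

Drop the last $\varepsilon$ letters of $W$ and compare the two halves. By $(*)$, this determines $|w|$ up to a constant factor. By Lemma 4.2 there are $O(1)$ choices of $w$, and by Lemma 4.3 each determines $B$ and $C$. Hence $W$ excludes $O(1)$ of the splittings, and Lemma 2.2 applies. ∎

**Theorem 4.7.** *$d_3(n)=\Omega(2^n/n^{1/4})$.*

Proof: Put $t=\lceil8\sqrt n\rceil$, and write $n=2\ell+2t+27+3\varepsilon$ with $\varepsilon\in\{0,1\}$. Let $v,u,x$ be variables, and abbreviate $\Gamma0^\varepsilon v$ by $V$. Consider the patterns
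$$
\tau=V\,B0\,u\;0\;V\,0C\,u\;1\;V\,D0\,x\,A\,x,
$$
where
$$
B,C\in\mathcal B_t,\qquad A,D\in\mathcal B_\ell,\qquad|B|_y=|C|_y,\qquad|A|_y\le|D|_y .
$$
Replacing $y$ by $0$ turns all of them into the same pattern $\pi$, which has length $n$ and three variables. They are splittings of $0$ in $\pi$, and their number is $\Omega(4^\ell\cdot4^t/\sqrt t)=\Omega(2^n/n^{1/4})$.

Put $\delta=|D|_y-|A|_y$. Then $0\le\delta\le2\sqrt\ell\le t/4\le|B|_y$. Replacing $y$ by $0^{h+1}$ in $\tau$ has the same result as applying
$$
v\mapsto0^{4h}v0^{h\delta},\qquad u\mapsto0^{h(|B|_y-\delta)}u,\qquad x\mapsto0^{h|A|_y}x
$$
to $\pi$. So a word excluding $\tau$ must use a value $w\notin0^*$ for $y$.

Fix a word $W$. A *parse* consists of one of these patterns $\tau$ and a substitution mapping it to $W$, with $w\notin0^*$. By Lemma 2.2, it suffices to show that only $O(1)$ patterns occur in parses.

In a parse, we also write $V,u,x$ for the substituted words, and we write $w=0^iz0^j$ as before. Put
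$$
P=|V|+|B(w)|+|u|+2,\qquad H=2P+|V|,\qquad Z=H+|D(w)| .
$$
Thus $D(w)$ occupies $(H,Z]$, and $|W|=Z+1+|A(w)|+2|x|$. Every parse has two pairs of positions to which Lemma 4.5 can be applied.

- Positions $P$ and $2P$ hold $0$ and $1$. Both are preceded by $u$ and followed by $V$.
- Positions $a_1=Z+1-j$ and $a_2=|W|-|x|-j$ hold $0$ and the last letter of $z$. Both are followed by $0^jx$.

We say that we *may fix* a quantity iff the parses under consideration can be divided into $O(1)$ classes on each of which it is constant. We then continue within one class. To fix the *magnitude* of a number means to fix it up to a constant factor. A distinction into boundedly many cases is also such a division, and we make only boundedly many divisions in succession.

Lemmas 4.2 and 4.3 give two rules.

(a) If the magnitude of $|w|$, $|B(w)|$ or $|D(w)|$ is fixed, then we may fix $w$.

(b) If $w$ is fixed, then either endpoint of one of the four blocks determines that block and its other endpoint.

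The following three steps complete the proof: (2) fixes $w$, then (3) fixes $P$, and then (1) fixes $\tau$.

(1) *If $P$ is fixed, we may fix $w$ and $\tau$.* The factors of $W$ on $[1,P-1]$ and $[P+1,2P-1]$ are $VB(w)0u$ and $V0C(w)u$. By $(*)$, their first and last differences give the magnitude of $|w|$, so we may fix $w$. Their first difference then gives $|V|$. So the left ends of $B(w)$, $C(w)$ and $D(w)$ are known, and (b) determines $B,C,D$.

The remaining suffix $xA(w)x$ is now fixed. Lengthening $x$ would move the two ends of $A(w)$ in opposite directions, which Lemma 4.3 forbids. So $|x|$ and $A$ are determined.

(2) *We may fix $w$.* We first fix the magnitude of $Z$. Note that $|A(w)|\le|D(w)|\le Z$ and $j<|w|\le4Z/\ell$. If $|x|<|W|/4$, then $Z=\Theta(|W|)$. If $|x|\ge|W|/4$, then Lemma 4.5, applied to all positions of $W$, lets us fix $a_1$ or $a_2$. This suffices, because
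$$
a_1=\Theta(Z)\qquad\text{and}\qquad2a_2-|W|=Z+1+|A(w)|-2j=\Theta(Z).
$$

Now $Z=3|V|+2|u|+2|B(w)|+|D(w)|+4$, so one of these four lengths is at least $Z/12$. If it is $|B(w)|$ or $|D(w)|$, we use (a). If it is $|V|$ or $|u|$, we apply Lemma 4.5 to the first $O(Z)$ positions of $W$. This lets us fix $P$ or $2P$, and then we use (1).

(3) *If $w$ is fixed, we may fix $P$.* Let $L=3|V|+2|u|+2|x|+5$ be the number of letters outside the four blocks. By Corollary 4.4, any two parses have values of $L$ within a constant factor of each other. Moreover, in all parses these letters lie in one set $I$ of positions, covered by $O(1)$ intervals of length $O(L)$.

One of $|V|,|u|,|x|$ is at least $L/12$. If it is $|V|$ or $|u|$, then Lemma 4.5 lets us fix $P$, since $P,2P\in I$.

Suppose it is $|x|$. The two copies of $x$ begin at $a_1+j+1$ and $a_2+j+1$, and $j$ is fixed. So Lemma 4.5, applied to a translate of $I$, lets us fix $a_1$ or $a_2$. If $a_2$ is fixed, then so are $|x|$ and the right end of $A(w)$. By (b), so is $A$, and hence $a_1$. In both cases $Z$ is fixed, and by (b) so is $H$.

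Finally, apply Corollary 4.4 to the prefix of $W$ of length $H$, with its two blocks $B(w)$ and $C(w)$. The number $L'=3|V|+2|u|+4$ of its other letters has fixed magnitude, and $P,2P$ lie in $O(1)$ fixed intervals of length $O(L')$. One of $|V|,|u|$ is at least $L'/9$, so Lemma 4.5 lets us fix $P$. ∎

The last example shows that the upper bound of Section 3 requires examples longer than the pattern.

**Example 4.1.** *The pattern $0^n$ has $2^n-1$ splittings, and a word of length at most $n$ excludes at most one of them. So a pair made of such words, as in Mukouchi[16], needs at least $2^n-1$ negative examples. The $n$ words $0^{n+1},\dots,0^{2n}$ together exclude all of these splittings.*

## 5. Discussion

We have determined, up to constant factors, the worst-case size of a smallest pair of definite finite tell-tales of a pattern language. This gives the exact order of the data needed for definite inference.

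Suppose that a definite inference machine for the pattern languages halts on a complete presentation of $L(\pi)$. As in Mukouchi[16], the data it has read form a pair of definite finite tell-tales. Otherwise they could be continued to a presentation of another pattern language, on which the machine would be wrong. So it reads at least $d(\pi)$ data on every presentation.

Conversely, consider the following machine, which is a fastest learner in the sense of Gierasimczuk&de Jongh[8].

```
procedure M;
begin
    read data until a positive example w appears;
    K := the set of patterns of length at most |w|
         that are consistent with the data read so far;
    while K has more than one element do
        read a datum and delete from K the patterns inconsistent with it;
    output the element of K and stop
end.
```

Every pair of definite finite tell-tales contains a positive example, since negative examples alone fit all sufficiently long patterns. Hence this machine halts as soon as its data form such a pair. On a suitable presentation it therefore reads exactly $d(\pi)$ data.

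Thus one machine identifies every pattern of length $n$ from $O(2^n/n^{1/4})$ well-chosen data. For some patterns with three variables, every machine needs $\Omega(2^n/n^{1/4})$ data on every presentation. The lower bound counts only negative examples, so it holds even if all positive examples are supplied for free.

We have not determined the order of $d_0(n)$, the size for patterns without variables. It is exponentially smaller than $d_1(n)$. Indeed, substituting $aa$ for $y$ excludes all splittings of a letter $a$ with at most $\prod_i(\ell_i+1)\le3^{(n+1)/3}$ words, where the $\ell_i$ are the lengths of the maximal runs of $a$. So $d_0(n)=O(1.7^n)$ by Lemma 2.2.
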